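# An Elementary Proof of the Error Rate for Nearest Neighbors in the Wasserstein Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feitelberg, Choi, Agarwal, and Dwivedi bound the error of a nearest neighbors method for completing a matrix of one-dimensional distributions. Their proof uses strong approximation of quantile processes by Brownian bridges, the Borell–TIS inequality, and Dudley's entropy bound. We prove their theorem from the mean and variance of a uniform order statistic and one exponential Markov inequality. The argument (i) holds at every sample size with explicit constants, (ii) improves the term $\log^2 n_j/n_j^2$ to $1/n_j^2$ and removes the square root from the term $\sqrt{\log(2N)/(Mp^2)}$, and (iii) needs fewer regularity conditions.

## 1. Introduction

In distributional matrix completion, each entry of a matrix is a probability distribution. Some entries are seen through finitely many samples, the others are not seen at all, and the task is to estimate the distributions. For example, the rows may be clinics, the columns procedures, and the entries distributions of waiting times. To predict the waiting times for a procedure that a clinic has not yet offered, one can find clinics that resemble it on other procedures and average their waiting-time quantiles.

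This is the Dist-NN method of Feitelberg, Choi, Agarwal, and Dwivedi [1]. Their main theorem [1, Thm. 1] concerns an $(N+1)\times(M+1)$ matrix with observation probability $p$ and $n_j$ samples per entry in column $j$. Let $\mathcal N$ be the set of neighbors of row $i$ at threshold $\eta$. Conditionally on $\mathcal N$ being nonempty and the rows sharing enough observed columns, the theorem states that

$$W_2^2(\hat\mu_{ij},\mu_{ij})=\mathcal O_p\left(\frac1{n_j|\mathcal N|}+\frac{\log^2 n_j}{n_j^2}+\eta+\sqrt{\frac{\log(2N)}{Mp^2}}\right)\quad\text{as } n_j\to\infty, \tag{1}$$

with $N$, $M$, and the other sample sizes fixed.

Most of the proof in [1] goes into the first two terms, which are obtained by approximating each empirical quantile function uniformly by a Gaussian process. In this paper, we show that no uniform approximation is needed. The squared Wasserstein distance is an integral over quantile levels, so its expectation can be bounded one level at a time. At a single level, a sample quantile has variance $\mathcal O(1/n)$ and bias $\mathcal O(1/n)$. An average of $k$ independent sample quantiles therefore has mean squared error $\mathcal O(1/(nk)+1/n^2)$. For the last two terms, it suffices to show that a distant row is exponentially unlikely to be selected.

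### 1.1. Related work

Our tools are classical. Our contribution is the short route through them to (1), and the sharper bound that results.

**The existing proof.** The argument in [1, App. A] starts from the strong approximation theorem of Csörgő and Révész [3] and reworks its proof to make it uniform over the neighbors. It then controls the supremum of an average of weighted Brownian bridges by the Borell–TIS inequality, Dudley's theorem, and a covering estimate. Our Sec. A.1 replaces all of these steps.

For the selection of neighbors, [1] uses Hoeffding's inequality, a lemma of Papp and Sherlock [4], and a constant $c_f$ that compares the target column with an average column. We do not need $c_f$, and we prove the case of the lemma from [4] that we use. A revised version [2] keeps the same regularity conditions and describes its barycenter rate as drawing on the same strong approximation theory. We know of no other proof of (1).

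**Order statistics and barycenters.** Taylor expansion of the quantile function to find moments of order statistics goes back at least to David and Johnson [5]. The closest precedent for our Prop. 1 is due to Bigot, Gouet, Klein, and López [6, Thm. 3.1]. For i.i.d. random measures, they give an exact bias–variance formula for the empirical barycenter in terms of order statistics. For a uniform barycenter, it produces terms of order $1/(nk)$ and $1/n^2$; see also [1, App. D]. The bias of the empirical barycenter is studied further by Peng et al. [7] and by Bourarach, Heck, and Patilea [8]. The latter show that its worst-case $W_2$ error is at least of order $1/n$, even for smooth densities.

**Matrix completion.** Integrating the error over the latent factor of the target column is an idea from mean squared error analyses of scalar nearest neighbors, such as that of Li, Shah, Song, and Yu [9]. Our Lem. 1 is a standard multiplicative Chernoff argument, and we pass from it to a maximum by the usual combination of exponential moments and Jensen's inequality [10, Ch. 2]. Other methods for matrices of distributions use kernel mean embeddings [11, 12]. They concern different estimators and a different loss.

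### 1.2. Organization and notation

Secs. 2 and 3 recall the model and the estimator. Sec. 4 states the results, and Sec. 5 discusses their scope. The proofs are in Apps. A and B.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $Q_\mu$ for the quantile function of $\mu$. Logarithms are natural. The target entry $(i,j)$ is fixed throughout.

## 2. Setup and data-generating process

### 2.1. Problem setup

Let $N,M\ge1$. Each entry $(u,v)\in[N+1]\times[M+1]$ has a law $\mu_{uv}$ on $\mathbb R$, and $Y_{uv}$ is the empirical distribution of $n_v\ge 1$ i.i.d. samples from it. We observe $Y_{uv}$ exactly when the binary mask $A$ has $A_{uv}=1$.

### 2.2. Wasserstein background

For laws with finite second moments, $W_2^2(\mu,\nu)$ is the infimum of $\mathbb E(X-X')^2$ over all couplings of $X\sim\mu$ and $X'\sim\nu$. On the real line,

$$W_2^2(\mu,\nu)=\int_0^1\big(Q_\mu(t)-Q_\nu(t)\big)^2\,dt \tag{2}$$

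[13, Thm. 2.18]. This is the only fact from optimal transport that we use. The *barycenter* of $\nu_1,\dots,\nu_k$ is the law with quantile function $\frac1k\sum_u Q_{\nu_u}$.

### 2.3. Data-generating process

**Assumption 1 (Latent factors).** *There are row factors $x_u$, column factors $y_v$, and a measurable map $f$ with $\mu_{uv}=f(x_u,y_v)$. The row factors lie in a metric space of diameter $D<\infty$, and $W_2(f(x,y),f(x',y))\le L\,d_{\rm row}(x,x')$ for all $x,x',y$.*

**Assumption 2 (MCAR).** *The $A_{uv}$ are i.i.d. Bernoulli$(p)$ with $p>0$, independent of the factors and the samples.*

**Assumption 3 (Regularity).** *There are constants $C>0$ and $L'\ge0$ such that each $\mu_{uv}$ is concentrated on an open interval, has a continuous density at least $C$ there, and has an $L'$-Lipschitz quantile derivative $Q'_{\mu_{uv}}$.*

In particular, $0<Q'_{\mu_{uv}}\le 1/C$. Assum. 3 is weaker than its counterpart in [1], since we omit the monotonicity of the density near the endpoints and the Csörgő–Révész condition, items (v) and (vi) there.

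**Sampling.** The column factors are i.i.d. and independent of the row factors, which may be fixed or random. Given the factors, samples in different entries are independent. These conventions are not among the numbered assumptions of [1], but its proof uses them [1, Secs. A.1.2 and A.3].

## 3. Estimation method

Fix a threshold $\eta\ge0$. Dist-NN [1] has two steps.

**(1) Select neighbors.** For $u\ne i$, let $\mathcal C_{iu}=\{v\ne j:A_{iv}=A_{uv}=1\}$, and set

$$\rho_{iu}=\frac1{|\mathcal C_{iu}|}\sum_{v\in\mathcal C_{iu}}W_2^2(Y_{iv},Y_{uv}),\qquad \mathcal N=\{u\ne i:A_{uj}=1,\ \rho_{iu}\le\eta\},$$

with $\rho_{iu}=\infty$ when $\mathcal C_{iu}$ is empty.

**(2) Average.** If $\mathcal N$ is nonempty, return the barycenter $\hat\mu_{ij}$ of $\{Y_{uj}\}_{u\in\mathcal N}$.

## 4. Main results

### 4.1. Error decay rate

Define the events

$$\mathcal S=\big\{|\mathcal C_{iu}|\ge \tfrac12Mp^2\text{ for all }u\ne i\big\},\qquad \mathcal E=\mathcal S\cap\{|\mathcal N|\ge1\}.$$

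The event $\mathcal E$ is the one conditioned on in (1), and we assume it has positive probability. Put

$$q=\mathbb P(\mathcal E\mid\mathcal S),\qquad K=\frac1C+L',\qquad B=\Big(LD+\frac2C\Big)^2 .$$

Our main result is a finite-sample bound (proven in App. A).

**Theorem 1 (Finite-sample error of $\hat\mu_{ij}$).** *In the model of Sec. 2, let*

$$R=2K^2\left(\frac1{n_j|\mathcal N|}+\frac1{n_j^2}\right)+4\eta+\frac{8B\log(2N/q)}{Mp^2}.$$

*Then, for every $\delta>0$,*

$$\mathbb P\big(W_2^2(\hat\mu_{ij},\mu_{ij})>2R/\delta\ \big|\ \mathcal E\big)\le\delta .$$

The theorem of [1] follows by weakening this bound (see App. B).

**Corollary 1 (The rate of Feitelberg et al.).** *Let $c=\max(4K^2,8,32B)$ and*

$$r=\frac1{n_j|\mathcal N|}+\frac1{n_j^2}+\eta+\sqrt{\frac{\log(2N)}{Mp^2}}.$$

*For every $\delta>0$,*

*(a)* $\ \mathbb P\big(W_2^2(\hat\mu_{ij},\mu_{ij})>c\,r\log(e/q)/\delta\ \big|\ \mathcal E\big)\le\delta$;

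*(b)* $\ \mathbb P\big(|\mathcal N|\ge1\text{ and }W_2^2(\hat\mu_{ij},\mu_{ij})>c\,r/\delta\ \big|\ \mathcal S\big)\le\delta$.

*In particular, (1) holds conditionally on $\mathcal E$.*

**Remark 1 (Uniformity).** When $N$, $M$, and $p$ are fixed, the last term of (1) is a positive constant, while the error is bounded by (3) below. The substance of (1) therefore lies in how its implied constant depends on the parameters. Our $c$ depends only on $C$, $L'$, and $LD$. By part (a), the rate (1) remains valid when $N,M,p,\eta$ and all the sample sizes vary together, provided $q$ stays bounded away from zero. Part (b) needs no condition on $q$.

**Remark 2 (No comparison constant).** The proof in [1, Eq. (29)] bounds $W_2^2(\mu_{uj},\mu_{ij})$ by $c_f$ times its mean over the column factor. Finiteness of $c_f$ becomes an assumption in [2] when $N\to\infty$. We integrate over $y_j$ instead. If such a constant is available, one may skip this integration in (4). Thm. 1 then holds for fixed $y_j$, with the last two terms of $R$ multiplied by $c_f$.

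### 4.2. The cost of conditioning

The following example, which is not used in the proofs, shows that $q$ cannot be dropped from a uniform conditional bound.

**Example 1 (A rare neighbor).** Let $N=p=1$ and $f(x,y)=\mathrm{Unif}(xy,xy+1)$ for $x,y\in\{0,1\}$. Give the target row factor $0$ and the other row factor $1$, and let the column factors be fair coin flips. Take $\eta=1/M$, $n_j=M$, and $n_v=1$ for $v\ne j$.

The event $\mathcal E$ has positive probability and is independent of $y_j$. When $y_j=1$, the estimate is supported in $[1,2]$, so its squared error is at least $\int_0^1(1-t)^2dt=1/3$. Given $\mathcal E$, this happens with probability $1/2$ for every $M$, although the rate in (1) tends to zero as $M\to\infty$.

Thus the intermediate claim [1, Eq. (26)], which is conditional and has universal constants, needs a correction for rare events. The statement (1) is unaffected because it fixes $M$.

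## 5. Discussion

The error rate of Dist-NN follows from two scalar estimates, one for a sample quantile and one for the lower tail of a nonnegative sum. They combine directly because the selection of neighbors never uses the samples in column $j$. Our bounds depend on the failure probability through $1/\delta$, which is all that an $\mathcal O_p$ statement requires. We do not address the separate asymptotic normality result [1, Thm. 2].

## Appendix A. Proof of Thm. 1: Finite-sample bound

Each $\mu_{uv}$ lives on an interval of length at most $1/C$, which also contains its samples. Hence $W_2(Y_{uv},\mu_{uv})\le1/C$. By Assum. 1, $W_2(\mu_{uv},\mu_{iv})\le LD$. The triangle inequality in $L^2(0,1)$ then gives, almost surely,

$$W_2^2(Y_{iv},Y_{uv})\le B\qquad\text{and, if }|\mathcal N|\ge1,\qquad W_2^2(\hat\mu_{ij},\mu_{ij})\le B. \tag{3}$$

Let $\mathcal F$ be the $\sigma$-field generated by the row factors and the mask, so that $\mathcal S\in\mathcal F$. Set

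$$d_u=\mathbb E\big[W_2^2(\mu_{uv},\mu_{iv})\mid\mathcal F\big],\qquad \lambda=\frac{Mp^2}{4B}.$$

Since the column factors are i.i.d. and independent of $\mathcal F$, the quantity $d_u$ is the same for every $v$, including $v=j$. We use two auxiliary results, proven in Secs. A.1 and A.2.

**Proposition 1 (Averaging empirical quantiles).** *Let $\nu_1,\dots,\nu_k$ be fixed laws satisfying Assum. 3. Draw $n$ samples from each, all independently, and let $\hat\nu$ be the barycenter of the $k$ empirical distributions. For every fixed law $\nu$ with finite second moment,*

$$\mathbb E\,W_2^2(\hat\nu,\nu)\le 2K^2\left(\frac1{nk}+\frac1{n^2}\right)+\frac2k\sum_{u=1}^kW_2^2(\nu_u,\nu).$$

**Lemma 1 (Distant rows are rarely selected).** *On $\mathcal S$, every $u\neq i$ satisfies*

$$\mathbb P(u\in\mathcal N\mid\mathcal F)\le e^{-\lambda(d_u-2\eta)}.$$

Given $\mathcal F$, the set $\mathcal N$ is a function of the samples outside column $j$. It is therefore conditionally independent of $y_j$ and the samples in column $j$, taken together. On $\mathcal E$, condition on $(\mathcal F,\mathcal N,y_j)$ and apply Prop. 1 to $\{\mu_{uj}\}_{u\in\mathcal N}$ with $\nu=\mu_{ij}$. Integrating over $y_j$ turns each $W_2^2(\mu_{uj},\mu_{ij})$ into $d_u$, so

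$$\mathbb E\big[W_2^2(\hat\mu_{ij},\mu_{ij})\mid\mathcal F,\mathcal N\big]\le V+2\Delta, \tag{4}$$

where

$$V=2K^2\left(\frac1{n_j|\mathcal N|}+\frac1{n_j^2}\right),\qquad \Delta=\max_{u\in\mathcal N}d_u .$$

To bound $\Delta$, we apply Jensen's inequality, replace the maximum by a sum, and use Lem. 1:

$$e^{\lambda\,\mathbb E[\Delta-2\eta\mid\mathcal E]}\le\mathbb E\big[e^{\lambda(\Delta-2\eta)}\mid\mathcal E\big]\le\frac1q\sum_{u\ne i}\mathbb E\big[\mathbf 1\{u\in\mathcal N\}\,e^{\lambda(d_u-2\eta)}\mid\mathcal S\big]\le\frac Nq .$$

Taking logarithms shows that $\mathbb E[2\Delta\mid\mathcal E]\le b$, where $b=4\eta+(2/\lambda)\log(2N/q)$ is a positive constant.

Finally, $R=V+b$, and both $R$ and $\mathcal E$ are determined by $(\mathcal F,\mathcal N)$. Hence (4) gives

$$\mathbb E\left[\frac{W_2^2(\hat\mu_{ij},\mu_{ij})}{R}\,\middle|\,\mathcal E\right]\le\mathbb E\left[\frac{V+2\Delta}{V+b}\,\middle|\,\mathcal E\right]\le1+\frac{\mathbb E[2\Delta\mid\mathcal E]}{b}\le2 .$$

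Markov's inequality completes the proof. $\square$

### A.1. Proof of Prop. 1: Averaging empirical quantiles

Fix $t\in(0,1)$, and write $\ell=\lceil nt\rceil$ and $Q_u=Q_{\nu_u}$. The empirical $t$-quantile $T_u$ of the $u$-th sample is its $\ell$-th smallest value. It has the law of $Q_u(U)$, where $U\sim\mathrm{Beta}(\ell,n+1-\ell)$ is the $\ell$-th smallest of $n$ independent uniform variables. This distribution has

$$\mathbb EU=\frac{\ell}{n+1},\qquad \operatorname{Var}U=\frac{\ell(n+1-\ell)}{(n+1)^2(n+2)}\le\frac1n .$$

Both $t$ and $\mathbb EU$ lie in $[\frac{\ell-1}n,\frac\ell n]$. Thus $|\mathbb EU-t|\le1/n$ and $\mathbb E(U-t)^2\le2/n$.

By Assum. 3,

$$|Q_u(U)-Q_u(t)|\le\frac{|U-t|}{C},\qquad \big|Q_u(U)-Q_u(t)-Q_u'(t)(U-t)\big|\le\frac{L'}2(U-t)^2 .$$

The first inequality bounds the variance of $T_u$, and the second bounds its bias:

$$\operatorname{Var}T_u\le\mathbb E\big(T_u-Q_u(t)\big)^2\le\frac{2K^2}{n},\qquad |\mathbb ET_u-Q_u(t)|\le\frac1{Cn}+\frac{L'}n=\frac Kn .$$

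Since $Q_{\hat\nu}(t)$ is the average of the independent variables $T_u$,

$$\begin{aligned}
\mathbb E\big(Q_{\hat\nu}(t)-Q_\nu(t)\big)^2
&=\frac1{k^2}\sum_u\operatorname{Var}T_u+\Big(\frac1k\sum_u\big(\mathbb ET_u-Q_\nu(t)\big)\Big)^2\\
&\le\frac{2K^2}{nk}+\frac{2K^2}{n^2}+\frac2k\sum_u\big(Q_u(t)-Q_\nu(t)\big)^2 .
\end{aligned}$$

The last step uses convexity of the square and $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$. Integrating over $t$, by Tonelli's theorem and (2), proves the claim. $\square$

### A.2. Proof of Lem. 1: Distant rows are rarely selected

All probabilities and expectations here are conditional on $\mathcal F$. We may assume $d_u>2\eta$, since otherwise the bound is at least $1$. The variables $Z_v=W_2^2(Y_{iv},Y_{uv})$, for $v\in\mathcal C_{iu}$, come from different columns and are independent. By (3), they lie in $[0,B]$.

We first show that $\mathbb EZ_v\ge d_u$, a case of [4, Lem. 3]. Fix $y_v$, sort the samples in entries $(i,v)$ and $(u,v)$, and draw one rank uniformly from $[n_v]$, independently of the samples. Let $X$ and $X'$ be the two values at that rank. Each is a uniformly chosen member of its sample, so $(X,X')$ is a coupling of $\mu_{iv}$ and $\mu_{uv}$. By (2) and the definition of $W_2$,

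$$\mathbb E[Z_v\mid y_v]=\mathbb E\big[(X-X')^2\mid y_v\big]\ge W_2^2(\mu_{iv},\mu_{uv}).$$

Averaging over $y_v$ gives $\mathbb EZ_v\ge d_u$.

Since $e^{-z}\le1-z/2$ on $[0,1]$, it follows that

$$\mathbb Ee^{-Z_v/B}\le1-\frac{d_u}{2B}\le e^{-d_u/(2B)}.$$

Let $m=|\mathcal C_{iu}|$, which is at least $Mp^2/2$ on $\mathcal S$. Markov's inequality and independence give

$$\mathbb P(u\in\mathcal N)\le\mathbb P\Big(\sum_{v\in\mathcal C_{iu}}Z_v\le m\eta\Big)\le e^{m\eta/B}\prod_{v\in\mathcal C_{iu}}\mathbb Ee^{-Z_v/B}\le e^{-m(d_u-2\eta)/(2B)}\le e^{-\lambda(d_u-2\eta)}.\qquad\square$$

## Appendix B. Proof of Cor. 1: The rate of Feitelberg et al.

For (a), we may assume $\delta<1$. Let $s=\log(2N)/(Mp^2)$. If $s>1$, then $r>1$, so the threshold exceeds $B$ and (3) gives the claim. If $s\le1$, then $s\le\sqrt s$. Together with $\log(2N/q)\le2\log(2N)\log(e/q)$, this yields $2R\le c\,r\log(e/q)$, and Thm. 1 applies.

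For (b), use (a) with $\delta\log(e/q)$ in place of $\delta$, and multiply by $q$. The resulting bound is $\delta q\log(e/q)\le\delta$.

Finally, $\mathcal S$ and $\mathcal E$ do not involve the samples in column $j$, so $q$ does not depend on $n_j$. Since $1\le\log^2n_j$ for $n_j\ge3$, part (a) implies (1). $\square$

## References

1. Feitelberg J, Choi K, Agarwal A, Dwivedi R. Distributional matrix completion via nearest neighbors in the Wasserstein space. doi:10.32388/DX6MDB.
2. Feitelberg J, Choi K, Agarwal A, Dwivedi R. Revised version of [1]. arXiv:2410.13112.
3. Csörgő M, Révész P. Strong approximations of the quantile process. The Annals of Statistics. 1978;6(4):882–894.
4. Papp T, Sherlock C. Bounds on Wasserstein distances between continuous distributions using independent samples. arXiv:2203.11627. 2022. Later titled "Centered plug-in estimation of Wasserstein distances."
5. David FN, Johnson NL. Statistical treatment of censored data. Part I. Fundamental formulae. Biometrika. 1954;41:228–240.
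6. Bigot J, Gouet R, Klein T, López A. Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line. Electronic Journal of Statistics. 2018;12(2):2253–2289.
7. Peng J, Stijven F, Wang L, Gilbert PB. Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096. 2026.
8. Bourarach N, Heck G, Patilea V. Minimax rates for Wasserstein barycenters and quantile covariance kernels: Three sampling regimes. arXiv:2612.35086. 2026.
9. Li Y, Shah D, Song D, Yu CL. Nearest neighbors for matrix estimation interpreted as blind regression for latent variable model. IEEE Transactions on Information Theory. 2019;66(3):1760–1784.
10. Boucheron S, Lugosi G, Massart P. Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press; 2013.
11. Choi K, Feitelberg J, Chin C, Agarwal A, Dwivedi R. Learning counterfactual distributions via kernel nearest neighbors. arXiv:2410.13381. 2024.
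12. Wang J, Wong RKW. Low-rank distributional matrix completion. arXiv:2606.04176. 2026.
13. Villani C. Topics in Optimal Transportation. American Mathematical Society; 2003.
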